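# A Coupling-Free Proof of the StochColor Mixing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StochColor algorithm of Pathak, Banerjee and Srivastava rests on a mixing bound for a random recoloring process on the non-isolated nodes of a finite weighted graph. When nodes are selected in proportion to weighted degree, the process is within $\epsilon$ of its steady state once it has taken at least $\frac{W}{w_{\min}\beta}\log\frac{|V|}{\epsilon}$ steps. Here $\beta\in(0,1)$ is the noise, $W$ is the total weighted degree and $w_{\min}$ is the least positive weighted degree. This note proves the bound, with the same constant and for any number of colors, by one short induction on time. The proof counts the nodes needed to decide an event. It constructs no coupling and no dual process.

*Key words and phrases.* Rapidly mixing Markov chains, stochastic graph coloring, noisy voter model.

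## 1. Introduction

StochColor (Pathak et al. 2010) partitions a graph by repeatedly recoloring its nodes. A selected node either copies the color of a random neighbor or takes a uniformly random color. The main theoretical result of that paper, its Lemma 1, bounds the time this process needs to approach its steady state. The original proof uses path coupling.

This note gives a direct proof, based on one observation. If an event is decided by the colors of $k$ nodes after a step, then, given the random choices of that step, it is decided by the colors of at most $k$ nodes before the step. A node that took a random color drops out of the count. The count therefore shrinks on average, and it bounds the error in the probability of the event. The only fact used about Markov chains is that a finite chain has a stationary distribution.

Section 2 reviews earlier proofs. Section 3 defines the process, proves the bound, and then treats sweeps and integer rounding. Section 4 compares the argument with the simplest earlier ones, and Section 5 concludes.

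## 2. Related Work

The coloring process is a weighted, discrete-time, many-color form of the noisy voter model (Granovsky and Madras 1995). Three families of arguments apply to it.

Coupling arguments run two copies of the process together. The proof in (Pathak et al. 2010) maximally couples two colorings that differ at one node and applies path coupling (Bubley and Dyer 1997). For two colors in continuous time, (Ramadas 2014) gives both copies the same random choices and bounds the largest probability of disagreement at a node.

Duality arguments trace each color backward through the history of updates, obtaining coalescing random walks that are killed by the noise [(Holley and Liggett 1975), (Granovsky and Madras 1995)]. Section 2.1 of (Caddeo and Lubetzky 2025) gives an account for any number of colors. With considerably more work, duality gives the sharp asymptotic mixing time when all nodes receive noise at the same rate, under further assumptions on the graph [(Cox et al. 2016), (Caddeo and Lubetzky 2025)]. Those sharper results are not reproved here.

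Contraction arguments follow test functions instead of trajectories. In the method of (Dobrushin 1971), the oscillations of a function at the different nodes are controlled by a matrix of influences. See (Dyer et al. 2009) for random updates and sweeps, and (Marcovici et al. 2019) for a seminorm contraction for noisy cellular automata.

The proof below borrows from all three families. Its description of a step is the standard one, used for instance by Ramadas. Pulling a test function back through one step is the viewpoint of the contraction method. The count of nodes is a one-step counterpart of the number of surviving dual walks, and duality is its closest relative. Counting what survives a random substitution is also familiar from formula complexity (Subbotovskaya 1961). The contribution here is the choice of induction hypothesis, which makes the constructions of these methods unnecessary.

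## 3. Proposed Approach

### 3.1. The coloring process

Let $G(V,E)$ be a finite undirected graph without self-loops, with edge weights $w_{vu}\ge 0$ that are not all zero. Write

$$w_v=\sum_u w_{vu},\qquad W=\sum_v w_v,\qquad V_+=\{v:w_v>0\},\qquad w_{\min}=\min_{v\in V_+}w_v .$$

Fix a finite nonempty set $C$ of colors and $\beta\in(0,1)$. From a coloring $x$, a step selects node $v$ with probability $J(v)=w_v/W$, the distribution fixed in the proof of Pathak et al. It then gives $v$ the color $c$ with probability

$$\frac{\beta}{|C|}+(1-\beta)\sum_{u:\,x_u=c}\frac{w_{vu}}{w_v}. \tag{3.1}$$

Isolated nodes are never selected or copied, and (3.1) is undefined for them. The state space is accordingly $S=C^{V_+}$.

Rule (3.1) can be carried out as follows. With probability $\beta$, draw a uniform color $c$ and set $x_v\leftarrow c$. Otherwise, draw $u$ with probability $w_{vu}/w_v$ and set $x_v\leftarrow x_u$. None of these draws looks at $x$. A step thus applies a random map $F:S\to S$, independent of the current coloring. Put

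$$a=\beta w_{\min}/W .$$

The map has two properties.

**(i)** For each outcome of $F$ and each node $v$, the function $x\mapsto F(x)_v$ is either constant or a single coordinate $x\mapsto x_u$. (If $v$ was not selected, then $u=v$.)

**(ii)** For each node $v$, this function is constant with probability at least $a$, because $\beta J(v)\ge a$.

### 3.2. Rapid mixing

Let $\mu_t$ be the distribution after $t$ steps from an arbitrary initial distribution, and let $\pi$ be a stationary distribution. By the definitions of a step and of stationarity, every $A\subseteq S$ satisfies

$$\mu_{t+1}(A)=\mathbb E\,\mu_t(F^{-1}A),\qquad \pi(A)=\mathbb E\,\pi(F^{-1}A), \tag{3.2}$$

where $\mathbb E$ averages over $F$.

**Theorem 1.** *For the process of Section 3.1 and every integer $t\ge0$,*

$$\|\mu_t-\pi\|\le |V|(1-a)^t .$$

*In particular, for $0<\epsilon<1$, we have $\|\mu_t-\pi\|\le\epsilon$ whenever*

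$$t\ \ge\ T:=\frac{W}{w_{\min}\beta}\log\frac{|V|}{\epsilon}.$$

Here logarithms are natural, and $\|\mu-\pi\|=\frac12\sum_x|\mu(x)-\pi(x)|=\max_{A\subseteq S}|\mu(A)-\pi(A)|$ is the total variation distance.

**Proof.** Say that a set $U$ of nodes *decides* $A\subseteq S$ if membership of a coloring in $A$ depends only on its colors on $U$. We show by induction on $t$ that, for all $k\ge0$,

$$|\mu_t(A)-\pi(A)|\le k(1-a)^t\quad\text{whenever a set of at most $k$ nodes decides $A$.} \tag{3.3}$$

For $t=0$ the left side is at most $1$. It is $0$ when $k=0$, since $A$ is then $\emptyset$ or $S$.

Assume (3.3) at time $t$, and let $U$ decide $A$, with $|U|\le k$. Let $K$ count the nodes $v\in U$ for which $x\mapsto F(x)_v$ is not constant. By (i), each of these reads a single node, so at most $K$ nodes decide $F^{-1}A$. By (ii), $\mathbb EK\le k(1-a)$. Hence (3.2) gives

$$|\mu_{t+1}(A)-\pi(A)|\le\mathbb E\,\bigl|\mu_t(F^{-1}A)-\pi(F^{-1}A)\bigr|\le(1-a)^t\,\mathbb EK\le k(1-a)^{t+1}.$$

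This proves (3.3). Every event is decided by at most $|V|$ nodes, and $1-a\le e^{-a}$, so both assertions follow. **Q.E.D.**

Starting the chain from any other stationary distribution shows that $\pi$ is unique. This completes the proof of the mixing bound. The next two subsections are supplements.

### 3.3. Sweeps in StochColor

The first phase of Algorithm 1 in (Pathak et al. 2010) does not select nodes from $J$. It performs $\lceil T/|V|\rceil$ sweeps, each of which updates every node once. The lemma of that paper does not cover this schedule, but the proof above does. Bounds of this kind for sweeps are familiar from Dobrushin's method (Dyer et al. 2009).

**Corollary 2.** *Suppose $G$ has no isolated nodes, and let a sweep apply (3.1) once to each node in a fixed order. After $s$ sweeps, the distribution is within $|V|(1-\beta)^s$ of the stationary distribution of the sweep chain. This is at most $\epsilon$ for $s\ge T/|V|$.*

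**Proof.** Property (i) is preserved by composition, so it holds for the random map of a whole sweep. With probability $\beta$, the update of $v$ assigns a constant, which $v$ keeps for the rest of the sweep. So (ii) holds with $\beta$ in place of $a$, and the proof of Theorem 1 applies unchanged. Finally, $W\ge|V|w_{\min}$ gives $T/|V|\ge\beta^{-1}\log(|V|/\epsilon)$. **Q.E.D.**

The corollary does not assert that the sweep chain has stationary distribution $\pi$, and it does not concern the later annealing phase.

### 3.4. Parameter $\epsilon$ and rounding

Pathak et al. write their bound as $t(\epsilon)\le T$. If $t(\epsilon)$ is the least *integer* time at which the distance is at most $\epsilon$ from every start, then Theorem 1 gives $t(\epsilon)\le\lceil T\rceil$. This is also what the path coupling lemma gives.

The rounding is implicit in their statement, and it cannot always be dropped. Take a single edge, with $|C|=100$ and $\beta=\epsilon=0.9$, so that $T=\log(20/9)/0.45<2$. Start with both nodes colored $c$. At times $0$ and $1$, some node certainly has color $c$. Under $\pi$ this event has probability at most $2/100$, because uniqueness makes $\pi$ invariant under permutations of the colors. Thus $t(\epsilon)\ge2>T$.

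The rounding can be dropped whenever $|V|/\epsilon\ge e^2$, which includes every case with $\epsilon\le1/4$ or $|V|\ge8$. Indeed, then $aT\ge2$, so $\lfloor T\rfloor\ge T-1\ge T(1-a/2)$. Also

$$-\log(1-a)=\sum_{j\ge1}\frac{a^j}{j}\ \ge\ \sum_{j\ge1}\frac{a^j}{2^{j-1}}=\frac{a}{1-a/2}.$$

Hence $|V|(1-a)^{\lfloor T\rfloor}\le|V|e^{-aT}=\epsilon$, and Theorem 1 gives $t(\epsilon)\le T$.

## 4. Comparison

The shortest earlier arguments I know are the coupling of (Ramadas 2014) and the backward tracing of colors. Both adapt to the present process, and in discrete time the differential inequalities of the former become a simple recursion. Table 1 compares against these shortened forms.

| Proof | Construction | Estimate | Passage to total variation |
|---|---|---|---|
| Pathak et al. | Maximal coupling of adjacent colorings | Expected Hamming distance | Path coupling lemma |
| Shared random choices | Joint run of two chains | Largest disagreement probability | Union bound and coupling inequality |
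| Backward tracing | Update history, killed walks, and a stationary run on the same history | Survival probability of a walk | Union bound and coupling inequality |
| This note | Preimage of an event under one step | $\mathbb EK\le k(1-a)$ | Set $k=\lvert V\rvert$ |

TABLE 1. Ingredients of the proofs.

- Relative to the original proof, the maximal coupling, the path coupling lemma and the computation of each neighbor's influence all disappear. That computation needs symmetric weights and degree-proportional selection. Properties (i) and (ii) need neither, so the same proof works for any $J$ positive on $V_+$, with $a=\beta\min_{v\in V_+}J(v)$.
- Relative to the two short arguments, the saving is smaller, and the underlying reason for mixing is the same. Each of them starts from the random map $F$, builds an auxiliary process over $t$ steps, proves that it decays, and converts the decay into a statement about $\mu_t-\pi$. Here the induction is on $\mu_t-\pi$ itself, so the construction and the conversion are both removed. What remains of the union bound is the inequality $1\le k$ in the base case.

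## 5. Conclusions and future directions

The StochColor mixing bound follows from a single induction, once the error allowed for an event is made proportional to the number of nodes that decide it. On graphs without isolated nodes, the same induction covers the sweeps used by the algorithm. In the settings of (Cox et al. 2016) and (Caddeo and Lubetzky 2025), the true mixing time is asymptotically half of what a bound of this type gives. It would be interesting to recover that factor by an equally short argument.
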